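# Minimizing a Convex Sum with a Separate Budget for Each Term: Optimal Randomized and Deterministic Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning objectives are often sums of convex terms that differ in smoothness and in the cost of a gradient. Gradient sliding allows each term to be queried at its own rate. However, recursive sliding loses a constant factor for every added term, and the best possible trade-off among the query counts has remained open. In this paper, we determine this trade-off up to universal constants, for any number $m$ of terms with arbitrary moduli of smoothness. The minimax error of randomized algorithms is an explicit quantity $B$, once every budget exceeds a constant times $\log\log m$. The minimax error of deterministic algorithms is $B+S$ for all budgets, where $S$ is an explicit cost of synchronizing the terms. Our algorithms replace recursion by giving each term its own clock and its own gradient correction. Our lower bounds allow the algorithm to choose adaptively which term to query.

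## 1 Introduction

Many training problems minimize a sum of convex functions, such as losses on several data sources together with several regularizers. For a single function, the number of gradients needed is known at every level of Hölder smoothness [1, 2]. Treating a sum as a single function is wasteful, because an expensive but very smooth term is then queried as often as a cheap nonsmooth one.

*Gradient sliding* removes this waste for two terms [3, 4]. Up to a constant factor, it queries each term only as often as if that term were minimized alone. Recent works extend sliding to more terms by recursion [5, 6].

**Fundamental challenges.** With many terms, two difficulties appear. First, each level of recursion loses a constant factor, and these factors multiply. Second, the single-function lower bounds used to certify sliding cannot detect whether the terms interfere with each other. Finite-sum lower bounds [7] do detect interference, but they treat all terms alike and count only the total number of queries. This leaves the following question:

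> *If the $i$-th term of a convex sum may be queried $N_i$ times, what is the smallest achievable error, and how much does randomization help?*

### 1.1 Contributions

We answer this question for high-dimensional Euclidean problems. Our constants do not depend on the number of terms, their smoothness, or their budgets.

- We determine the minimax error of randomized algorithms (Theorem 1). Every term may have its own modulus of smoothness, so smooth, Hölder and nonsmooth terms can be mixed freely.
- We determine the minimax error of deterministic algorithms in the same generality (Theorem 2). This identifies the problems on which randomization helps.
- We derive the cost of sliding with $m$ terms (Corollary 1). Inflating the single-function budgets by a factor of order $m$ always suffices, and we find the exact order for each Hölder exponent. We also obtain the optimal total query count for Hölder sums with unequal constants (Corollary 2).

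### 1.2 Related Works

**Gradient sliding.** Lan [3] treats a smooth plus a nonsmooth term, and Lan and Ouyang [4] treat two smooth terms. The closest works to ours are the recursive method of Kovalev and Borodich [5] for $m$ smooth terms and the Hölder sliding of Nguyen and Gasnikov [6]. Both also cover monotone operators, which we do not. Grimmer [8] studies sums with mixed Hölder exponents when all terms are queried together. To our knowledge, none of these works determines the dependence on $m$ under separate budgets.

**Finite sums.** Woodworth and Srebro [7] separate deterministic from randomized algorithms for terms that are equally smooth or equally Lipschitz. Their nonsmooth upper bounds based on smoothing require proximal oracles. Accelerated variance reduction [9, 10] was extended to Hölder terms in [11]. Jin, Sidford and Tian [12] obtain the dependence $\sum_i\sqrt{L_i}$, up to logarithms, for smooth strongly convex sums.

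**Corrections at several timescales.** Control variates refreshed at different rates appear in nested variance reduction [13] and in hierarchical federated learning [14]. Zhang and Jaillet [15] update the dual blocks of a primal-dual method at different rates, and obtain bounds in terms of the average period. We combine corrections of this kind with acceleration, and prove matching lower bounds for the resulting budget vectors.

## 2 Background and Motivation

### 2.1 Problem Setup: Sums with Separate Budgets

Let $X\subset\mathbb R^d$ be the Euclidean ball of radius $R$ centered at $0$. We consider

$$\min_{x\in X}F(x):=\sum_{i=1}^m f_i(x),\qquad \operatorname{gap}(x):=F(x)-\min_XF .$$

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(s)/s$ is nonincreasing. Every modulus is continuous. Examples are $Hs^\nu$ with $\nu\in[0,1]$, $G+Ls$, and $\min\{G,Ls\}$.

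**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has a known modulus $\omega_i$. That is, $\|g-g'\|\le\omega_i(\|x-x'\|)$ for all $x\ne x'$, $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$.

A query $(i,x)$ with $x\in X$ returns $f_i(x)$ and a subgradient $g_i(x)$. An algorithm measurably maps each finite transcript, and possibly a random seed, to its next query or to an output in $X$. Let $n_i$ be the number of queries it makes to $f_i$.

For $N=(N_1,\dots,N_m)$, let $\mathcal E_{\rm det}(N)$ be the minimax gap of deterministic algorithms with $n_i\le N_i$ for all $i$. Let $\mathcal E_{\rm rand}(N)$ be the minimax expected gap of randomized algorithms with $\mathbb E n_i\le N_i$ for all $i$. The worst case ranges over all dimensions and all instances satisfying Assumption 1.

Our results involve two quantities, defined for real $N_i>0$:

$$B(N):=\max_{r_i\ge0,\ \sum_i r_i^2\le R^2}\ \sum_{i=1}^m b_i(r_i),\qquad b_i(r):=\frac{r}{\sqrt{N_i}}\,\omega_i\Big(\frac{r}{N_i^{3/2}}\Big),\quad b_i(0):=0,$$

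$$S(N):=\sum_{i=1}^m S_i,\qquad S_i:=\frac{R}{N_i}\,\omega_i\Big(\frac{R}{N_i}\Big).$$

Here $b_i(r)$ is the error scale for minimizing $f_i$ alone on a ball of radius $r$. Thus $B$ describes independent problems that share the radius $R$. Both $B$ and $S$ are nonincreasing in each $N_i$, and

$$B(N/c)\le c^2B(N),\qquad S(N/c)\le c^2S(N)\qquad(c\ge1).\tag{1}$$

We write $\ell:=\lceil\log_2\log_2(4m)\rceil$, and use $\asymp$ for equality up to universal constants.

### 2.2 Limitation of Existing Works

For $L_i$-smooth terms with nested budgets, Theorem 3 of [5] gives

$$\operatorname{gap}\le\sum_{i=1}^m\frac{4^iL_iR^2}{2N_i^2}.$$

Single-function lower bounds give only $\Omega(\max_iL_iR^2/N_i^2)$. The two bounds can differ exponentially in $m$. For other moduli, single-function arguments give $\max_i b_i(R)$, which can be smaller than $B$ by a factor $\sqrt m$. Both new algorithms and new lower bounds are therefore needed.

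## 3 Algorithm

### 3.1 Intuition: One Clock for Each Term

An accelerated method outputs a weighted average of its iterates. We regard the accumulated weight as a time $t\in[0,1]$. Term $i$ divides this interval into about $N_i$ *blocks*

$$(t_{i,k-1},t_{i,k}],\qquad a_{i,k}:=t_{i,k}-t_{i,k-1},$$

and carries out the accelerated analysis on its own blocks. All terms update one shared iterate. The distance terms in the analysis then telescope once for the entire sum, so no constants multiply.

The remaining task is to make all terms certify the same output. Random query times achieve this in expectation. With deterministic query times, each term sees a different average of the iterates, and a second correction must bring these averages together. Its cost is $S$.

### 3.2 Multi-Clock Acceleration

**Algorithm 1 (randomized).** The input is a vector of integers $N_i\ge\ell$. Set $\lambda=2B(N)/R^2$.

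*Clocks.* Set $t_{i,0}=0$ and $t_{i,1}=1/(mN_i^2)$. Continue with

$$t_{i,k+1}=\min\{1,\ t_{i,k}+\sqrt{t_{i,k}}/N_i\}$$

until $t_{i,K_i}=1$.

*Steps.* Take a finite partition $0=\sigma_0<\sigma_1<\cdots$ of $[0,1]$ containing every $t_{i,k}$, and set $h_j=\sigma_j-\sigma_{j-1}$. If step $j$ lies in block $k$ of term $i$, put $p_{ij}=h_j/a_{i,k}$ for $k\ge2$, and $p_{ij}=0$ for $k=1$. Refine the partition until $\sum_ip_{ij}\le1$ for all $j$.

Start from $x_0=\bar x(0)=0$. At step $j$:

1. For each term whose block begins at $\sigma_{j-1}$, set $y_i=\bar x(\sigma_{j-1})$ and query $c_i=g_i(y_i)$.
2. Define $q_{ij}=(t_{i,k-1}y_i+a_{i,k}x_{j-1})/t_{i,k}$, where $k$ is the current block of $i$.
3. Draw index $i$ with probability $p_{ij}$, and no index with the remaining probability. Set
$$G_j=\sum_{l=1}^m c_l+\frac{g_i(q_{ij})-c_i}{p_{ij}},$$
omitting the fraction if no index is drawn.
4. Set $x_j=\operatorname{proj}_X\big(x_{j-1}-h_jG_j/(2\lambda)\big)$ and $\bar x(\sigma_j)=\sigma_j^{-1}\sum_{l\le j}h_lx_l$.

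Output $\bar x(1)$.

**Algorithm 2 (deterministic).** The input is a vector of reals $N_i>0$. Query and store $g_i(0)$ for all $i$. Choose an integer $E\ge0$ with $2^E>\max_iN_i$. Starting from $x=0$, replace $x$ by $\mathrm{Sweep}(N/2^e,x)$ for $e=E,E-1,\dots,0$. Output $x$.

**Procedure $\mathrm{Sweep}(N,x^\circ)$.** All parameters refer to this call's vector $N$. Set $\lambda=2B(N)/R^2$ and $K_i=\lfloor N_i\rfloor$. Term $i$ is *active* if $K_i\ge1$. An inactive term uses $c_i=g_i(0)$. An active term uses

$$c_i=g_i(x^\circ),\qquad t_{i,k}=\frac{k^2}{K_i^2},\qquad \rho_i=\frac{36S_iN_i^2}{K_iR^2}.$$

Initialize $w=0$, and $y_i=v_i=0$ for active $i$. As time runs from $0$ to $1$, maintain the piecewise constant center

$$z(t)\in\arg\min_{z\in X}\ \Big\langle\sum_{i=1}^mc_i,z\Big\rangle+\sum_{i\text{ active}}\frac{\rho_i}2\|z-v_i\|^2 .\tag{2}$$

At each time $t_{i,k}$ with $1\le k\le K_i$, perform the following update, with $a=a_{i,k}$. Ties are processed in any order.

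1. Let $z_{i,k}$ be the mean of $z(t)$ over block $k$ of term $i$.
2. Query $g=g_i\big((t_{i,k-1}y_i+aw)/t_{i,k}\big)$.
3. Compute
$$w^+=\arg\min_{x\in X}\ a\langle g-c_i,x\rangle+\frac{a\rho_i}2\|x-2z_{i,k}+v_i\|^2+8\lambda\|x-w\|^2 .\tag{3}$$
4. Set $y_i\leftarrow(t_{i,k-1}y_i+aw^+)/t_{i,k}$, $\ v_i\leftarrow v_i+K_ia(w^+-z_{i,k})$, and $w\leftarrow w^+$.

Return $\bar z=\int_0^1z(t)\,dt$.

**Key remarks.** Algorithm 2 has two kinds of correction. The vector $v_i$ changes once per block and records the disagreement between term $i$ and the center. The vector $c_i$ changes once per sweep and estimates the term's gradient at the optimum. Neither algorithm uses function values or proximal oracles of the $f_i$.

### 3.3 Connection with Variance Reduction and Splitting

When all clocks coincide, Algorithm 1 is a Katyusha-type method [9] with the doubly logarithmic warm-up of [10]. Separate anchors for the terms also appear in [16]. Our anchors all lie on one averaged trajectory, which gives a bound on $F$ at a single point. The reflection $2z_{i,k}-v_i$ in (3) comes from Peaceman–Rachford and Douglas–Rachford splitting [17], here applied to block averages. Keeping an inner iterate from one subproblem to the next is a device of gradient sliding [3].

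## 4 Convergence Analysis

The following results hold for every $m$ and all moduli. Their proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, for all integer budgets $N_i\ge8\ell$,*
$$\mathcal E_{\rm rand}(N)\asymp B(N).$$
*The lower bound holds for all $N_i\ge1$.*

**Theorem 2.** *Under Assumption 1, for all integer budgets $N_i\ge1$,*
$$\mathcal E_{\rm det}(N)\asymp B(N)+S(N).$$

The hardest step is the lower bound $S$. The chain construction of [7] operates at one timescale, whereas $S$ adds contributions from all timescales. We build a continuous chain in which each query cuts only the links of the queried term. Terms with larger budgets bridge the cuts of terms with smaller budgets, and the unbridged part shrinks geometrically.

To compare with sliding, let $M_i$ solve $(R/\sqrt{M_i})\,\omega_i(R/M_i^{3/2})=\varepsilon$, and suppose $M_i\ge1$. This is the budget at which $f_i$ alone has minimax error of order $\varepsilon$.

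**Corollary 1.** *Let $N_i=\lceil\kappa M_i\rceil$ with $\kappa\ge1$. For arbitrary moduli, $\kappa=m$ gives $\mathcal E_{\rm det}(N)=O(\varepsilon)$. If $\omega_i(s)=H_is^\nu$ for all $i$, then*
$$\frac{\mathcal E_{\rm rand}(N)}{\varepsilon}\asymp\frac{m^{(1-\nu)/2}}{\kappa^{(1+3\nu)/2}},\qquad \frac{\mathcal E_{\rm det}(N)}{\varepsilon}\asymp\frac{m^{(1-\nu)/2}}{\kappa^{(1+3\nu)/2}}+\frac{\sum_iM_i^{-(1-\nu)/2}}{\kappa^{1+\nu}},$$
*where the first statement assumes $N_i\ge8\ell$.*

For the next result, write $\|H\|_p=(\sum_iH_i^p)^{1/p}$.

**Corollary 2.** *Let $\omega_i(s)=H_is^\nu$. Allow $T$ queries in total, allocated adaptively and counted in expectation for randomized algorithms. The minimax errors are*
$$\text{randomized:}\quad\asymp\frac{\|H\|_{1/(1+\nu)}R^{1+\nu}}{T^{(1+3\nu)/2}}\qquad(T\ge24\ell m),$$
$$\text{deterministic:}\quad\asymp\frac{\|H\|_{1/(1+\nu)}R^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\|H\|_{1/(2+\nu)}R^{1+\nu}}{T^{1+\nu}}\qquad(T\ge3m).$$

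**Discussions.** Corollary 1 shows that randomized sliding must inflate the single-function budgets by a factor of order $m^{(1-\nu)/(1+3\nu)}$, and that this suffices. The factor does not depend on the constants $H_i$, however widely they are separated. Within the Hölder family, sliding with a factor independent of $m$ is thus possible only for smooth terms, and only with randomization.

The theorems also cover terms that have both a smooth and a nonsmooth part. For $\omega_i(s)=G_i+L_is$,

$$B\asymp R\Big(\sum_i\frac{G_i^2}{N_i}\Big)^{1/2}+R^2\max_i\frac{L_i}{N_i^2},\qquad S=R\sum_i\frac{G_i}{N_i}+R^2\sum_i\frac{L_i}{N_i^2}.$$

In the range of Theorem 1, randomization improves the error by a factor of order $1+S/B$. For mixed Hölder exponents $\nu_i$, we have $S_i/b_i(R)=N_i^{-(1-\nu_i)/2}$. Hence, for fixed $m$, the advantage drops to a constant as the budgets grow, provided every $\nu_i<1$.

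## 5 Conclusion and Limitation

We have determined the optimal trade-off among the query budgets of a convex sum, with and without randomization. The randomized upper bound counts queries in expectation and requires at least $8\ell$ queries per term. We do not settle smaller randomized budgets. Our algorithms use the moduli as inputs, and our lower bounds require high dimension. Unknown moduli, fixed dimension and nonconvex terms are outside the present analysis.

## Appendix A. Proof of the Main Results

### A.1 Preliminaries

We use inexact quadratic models, as in [18]. Call $(L,\delta)$ *admissible* for a convex function $f$ if

$$f(y)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2+\tfrac\delta2\qquad\text{for all }x,y\text{ and }g\in\partial f(x).$$

Increasing $L$ preserves admissibility.

**Lemma 1.** *If $f$ has modulus $\omega$, then $(\omega(s)/s,\ s\omega(s))$ is admissible for every $s>0$. For any admissible $(L,\delta)$, $g\in\partial f(x)$ and $g'\in\partial f(y)$,*
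$$\|g'-g\|^2\le2L\big(f(y)-f(x)-\langle g,y-x\rangle\big)+L\delta.\tag{4}$$

*Proof.* Let $L=\omega(s)/s$ and $r=\|y-x\|$. Since $\omega(t)\le L\max\{s,t\}$, integration along the segment bounds the linearization error by $\int_0^rL\max\{s,t\}\,dt\le L(r^2+s^2)/2$.

For (4), the function $\phi=f-f(x)-\langle g,\cdot-x\rangle$ is nonnegative and has the same admissible pairs as $f$. Hence
$$0\le\phi\big(y-(g'-g)/L\big)\le\phi(y)-\|g'-g\|^2/(2L)+\delta/2.\qquad\square$$

**Lemma 2.** *Let $B=B(N)$ and $\lambda=2B/R^2$. There are $\delta_i\ge0$ such that $(\lambda N_i^2,\delta_i)$ is admissible for $f_i$ and $\sum_iN_i\delta_i\le4B$.*

*Proof.* The function $b_i(r)/r^2$ is continuous and nonincreasing, and it is at most $\lambda/2$ at $r=R$. Let $I$ be the set of indices for which it equals $\lambda$ at some $r_i>0$. For $i\notin I$ it stays below $\lambda$, and we take $r_i=R/\sqrt m$.

We claim that $\sum_{i\in I}r_i^2\le R^2$. Otherwise, choose $\theta<1$ with $\theta^2\sum_Ir_i^2=R^2$. Then $B\ge\sum_Ib_i(\theta r_i)\ge\lambda R^2=2B$, a contradiction.

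Apply Lemma 1 with $s_i=r_i/N_i^{3/2}$ and $\delta_i=s_i\omega_i(s_i)$. We obtain $\omega_i(s_i)/s_i=N_i^2b_i(r_i)/r_i^2\le\lambda N_i^2$ and $\sum_iN_i\delta_i=\sum_ib_i(r_i)\le2\lambda R^2$. $\square$

**Lemma 3.** *Let $(L,\delta)$ be admissible for $f$, and let $0\le t<t+a\le1$. Put $q=(ty+aw)/(t+a)$ and $q^+=(ty+aw^+)/(t+a)$. For $g\in\partial f(q)$, $c\in\partial f(y)$ and any $u$,*
$$(t+a)f(q^+)-tf(y)-af(u)\le a\langle g,w^+-u\rangle+\frac{La^2\|w^+-w\|^2}{2(t+a)}-\frac{t\|g-c\|^2}{2L}+\delta.$$

*Proof.* Let $\Lambda(x)=f(q)+\langle g,x-q\rangle$. Admissibility gives $f(q^+)\le\Lambda(q^+)+\frac L2\|q^+-q\|^2+\frac\delta2$. Moreover,
$$(t+a)\Lambda(q^+)=t\Lambda(y)+a\Lambda(u)+a\langle g,w^+-u\rangle.$$
Convexity gives $\Lambda(u)\le f(u)$, and (4) gives $\Lambda(y)\le f(y)-\|g-c\|^2/(2L)+\delta/2$. $\square$

### A.2 Proofs of Theorems 1–2 and Corollaries 1–2

The first two lemmas below bound the errors of the algorithms.

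**Lemma 4.** *Algorithm 1 has $\mathbb En_i\le8N_i$ and expected gap at most $19B(N)$.*

**Lemma 5.** *For $x^\circ\in X$, the output of $\mathrm{Sweep}(N,x^\circ)$ satisfies*
$$\operatorname{gap}(\bar z)\le\tfrac18\operatorname{gap}(x^\circ)+164\big(B(N)+S(N)\big).$$
*If no term is active, then $\operatorname{gap}(\bar z)\le S(N)$.*

The lower bounds need only one weighted constraint on the query counts.

**Lemma 6.** *Let $N_i\ge1$ be real, let $r_i\ge0$ satisfy $\sum_ir_i^2\le R^2$, and write $b_i=b_i(r_i)$. Suppose a randomized algorithm satisfies $\sum_ib_i\mathbb En_i/N_i\le\sum_ib_i$ on every instance. Then its expected gap is at least $\sum_ib_i/2304$ on some instance.*

**Lemma 7.** *Let $N_i\ge1$ be real. Suppose a deterministic algorithm satisfies $\sum_iS_in_i/N_i\le S(N)$ on every instance. Then its gap is at least $S(N)/(4\cdot6144^2)$ on some instance.*

These lemmas are proved in Section A.3.

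#### A.2.1 Proof of Theorem 1

Run Algorithm 1 with inputs $\lfloor N_i/8\rfloor\ge\max\{\ell,N_i/16\}$. By Lemma 4 and (1), it respects the budgets and has expected gap at most $19\cdot16^2B(N)$. The lower bound is Lemma 6 with maximizing radii. $\square$

#### A.2.2 Proof of Theorem 2

Consider Algorithm 2 with input $N'$. No term is active in its first sweep. Lemma 5 and (1) therefore bound its final gap by

$$164\big(B(N')+S(N')\big)\sum_{e\ge0}(4/8)^e=328\big(B(N')+S(N')\big).$$

Term $i$ is queried at most $1+2\sum_e\lfloor N_i'/2^e\rfloor$ times. This count is $1$ if $N_i'<1$, and at most $5N_i'$ otherwise. Taking $N'=N/5$ and using (1) proves the upper bound. Lemmas 6 and 7 give a lower bound of order $\max\{B,S\}\ge(B+S)/2$. $\square$

#### A.2.3 Proof of Corollary 1

By (1), rounding affects only constants, so take $N_i=\kappa M_i$. For $\kappa=m$ and $r\le R$, we have $b_i(r)\le\varepsilon r/(R\sqrt m)$. Cauchy–Schwarz gives $B\le\varepsilon$. Also $\omega_i(R/M_i)\le\sqrt{M_i}\,\omega_i(R/M_i^{3/2})$, so $S_i\le\varepsilon/m$.

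For power moduli,
$$b_i(r)=\varepsilon(r/R)^{1+\nu}\kappa^{-(1+3\nu)/2},\qquad S_i=\varepsilon M_i^{-(1-\nu)/2}\kappa^{-(1+\nu)}.$$
By concavity in $r_i^2$, the maximum defining $B$ is attained at $r_i=R/\sqrt m$. Apply Theorems 1 and 2. $\square$

#### A.2.4 Proof of Corollary 2

Let $\beta$ and $\beta'$ be the two fractions in the deterministic bound. Define probability vectors $\theta_i\propto H_i^{1/(1+\nu)}$ and $\theta_i'\propto H_i^{1/(2+\nu)}$.

With budgets $\theta T$, we have $b_i(r)=\beta\,\theta_i^{(1-\nu)/2}(r/R)^{1+\nu}$. Hölder's inequality gives $B(\theta T)=\beta$, attained at $r_i=R\sqrt{\theta_i}$ with $b_i=\theta_i\beta$. With budgets $\theta'T$, we have $S_i=\theta_i'\beta'$.

For the upper bounds, take $N_i=\lfloor T(\theta_i+\theta_i'+1/m)/3\rfloor$. These budgets sum to at most $T$ and satisfy the hypothesis of the relevant theorem. They also satisfy $N_i\ge T\max\{\theta_i,\theta_i'\}/6$, so (1) applies.

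For the lower bound $\beta$, keep the terms in $I=\{i:\theta_iT\ge1\}$ and set the others to zero. Then $\sum_I\theta_i\ge1-m/T\ge1/2$. Use $N_i=2\theta_iT$ and $r_i=R\sqrt{\theta_i}$ on $I$. The ratio $b_i/N_i$ is constant on $I$, and $\sum_IN_i\ge T$. Thus the total budget implies the hypothesis of Lemma 6, while $\sum_Ib_i\ge\beta/8$. The same argument with $\theta'$ and Lemma 7 gives the deterministic lower bound $\beta'$. $\square$

### A.3 Proofs of Lemmas 4–7

#### A.3.1 Proof of Lemma 4

**Part I (query count).** Before truncation at time $1$, the numbers $\tau_k=N_i^2t_{i,k}$ satisfy $\tau_1=1/m$ and $\tau_{k+1}=\tau_k+\sqrt{\tau_k}$. Since $\tau_{k+1}\ge\sqrt{\tau_k}$, we have $\tau_{\ell+1}\ge1/2$, and hence $\tau_{\ell+2}\ge1$. Afterwards $\sqrt{\tau_k}$ grows by at least $1/3$ per step. Therefore $K_i\le\ell+3N_i\le4N_i$.

There are $K_i$ anchor queries and, in expectation, $\sum_jp_{ij}=K_i-1$ sampled queries.

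**Part II (error).** Let $u$ minimize $F$ on $X$, and use the pairs $(L_i,\delta_i)=(\lambda N_i^2,\delta_i)$ of Lemma 2. Write $d_j=x_j-x_{j-1}$. Put $g_{ij}=g_i(0)$ in the first block of $i$, and $g_{ij}=g_i(q_{ij})$ in later blocks.

For the first block, admissibility and convexity at $0$ give

$$t_{i,1}\big(f_i(\bar x(t_{i,1}))-f_i(u)\big)\le\sum_{j\in\text{block }1}h_j\langle g_{ij},x_j-u\rangle+\frac{\lambda R^2}{2m}+\delta_i.$$

Now consider a later block $(t,t+a]$. Its probabilities $p_{ij}=h_j/a$ sum to $1$, and

$$\bar x(t+a)=\sum_{j\in\text{block}}p_{ij}\frac{ty_i+ax_j}{t+a},\qquad L_ia^2\le\lambda t.$$

Apply Lemma 3 with $w=x_{j-1}$ and $w^+=x_j$, and average with weights $p_{ij}$. By Jensen's inequality,

$$\begin{aligned}&(t+a)f_i(\bar x(t+a))-tf_i(\bar x(t))-af_i(u)\\&\quad\le\sum_{j\in\text{block}}\Big[h_j\langle g_{ij},x_j-u\rangle+\frac{\lambda p_{ij}}2\|d_j\|^2-\frac{h_j^2\|g_{ij}-c_i\|^2}{2\lambda p_{ij}}\Big]+\delta_i.\end{aligned}$$

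Let $\bar G_j=\sum_ig_{ij}$ and $V_j=\sum_{i:p_{ij}>0}\|g_{ij}-c_i\|^2/p_{ij}$, using the corrections held at step $j$. Sum over all blocks and terms. Since $\sum_ip_{ij}\le1$,

$$\operatorname{gap}(\bar x(1))\le\sum_j\Big[h_j\langle\bar G_j,x_j-u\rangle+\frac\lambda2\|d_j\|^2-\frac{h_j^2V_j}{2\lambda}\Big]+\frac{\lambda R^2}2+\sum_iK_i\delta_i.\tag{5}$$

Conditionally on the past, $\xi_j=G_j-\bar G_j$ has mean zero and second moment at most $V_j$. The projection step and Young's inequality give

$$h_j\langle G_j,x_j-u\rangle\le\lambda\big(\|x_{j-1}-u\|^2-\|x_j-u\|^2-\|d_j\|^2\big),$$

$$-h_j\langle\xi_j,x_j-u\rangle\le-h_j\langle\xi_j,x_{j-1}-u\rangle+\frac\lambda2\|d_j\|^2+\frac{h_j^2\|\xi_j\|^2}{2\lambda}.$$

Substituting into (5) and taking expectations yields

$$\mathbb E\operatorname{gap}(\bar x(1))\le\tfrac32\lambda R^2+4\sum_iN_i\delta_i\le19B.\qquad\square$$

#### A.3.2 Proof of Lemma 5

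Let $u$ minimize $F$ on $X$, and let $\mathcal A$ be the set of active terms. Denote by $x_{i,k}$ the point $w^+$ of update $(i,k)$, and by $v_{i,k}$ the value of $v_i$ just before that update. Below, $y_i$ and $v_i$ denote final values. With $e_i=y_i-\bar z$, the updates give

$$y_i=\sum_ka_{i,k}x_{i,k},\qquad v_i=K_ie_i.$$

**Part I (the shared iterate).** Use the pairs of Lemma 2. For active terms, $N_i\le2K_i$ and $a_{i,k}^2/t_{i,k}\le4/K_i^2$. Thus $\lambda N_i^2a_{i,k}^2/t_{i,k}\le16\lambda$. Optimality in (3) gives

$$a\big\langle g-c_i+\rho_i(w^+-2z_{i,k}+v_{i,k}),\,w^+-u\big\rangle\le8\lambda\big(\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2\big).$$

Combine this with Lemma 3, dropping its negative term, and sum in the order of execution. We obtain

$$\begin{aligned}&\sum_{i\in\mathcal A}\Big[f_i(y_i)-f_i(u)-\langle c_i,y_i-u\rangle+\rho_i\sum_ka_{i,k}\langle x_{i,k}-2z_{i,k}+v_{i,k},x_{i,k}-u\rangle\Big]\\&\qquad\le8\lambda R^2+\sum_iK_i\delta_i\le20B.\end{aligned}\tag{6}$$

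**Part II (the center).** Integrate the optimality condition of (2) over time. On block $k$ of term $i$, apply Jensen's inequality to the convex function $z\mapsto\langle z-v_{i,k},z-u\rangle$. This gives

$$\sum_{i=1}^m\langle c_i,\bar z-u\rangle+\sum_{i\in\mathcal A}\rho_i\sum_ka_{i,k}\langle z_{i,k}-v_{i,k},z_{i,k}-u\rangle\le0.\tag{7}$$

Fix one update and drop its indices. Since $v^+=v+Ka(x-z)$ and $Ka\le2$,

$$\begin{aligned}a\big[\langle x-2z+v,x-u\rangle+\langle z-v,z-u\rangle\big]&=a\big[\|x-z\|^2+\langle x-z,v-u\rangle\big]\\&\ge\frac{\|v^+-u\|^2-\|v-u\|^2}{2K}.\end{aligned}$$

Over the blocks of term $i$, the right side sums to $\frac{K_i}2\|e_i\|^2-\langle e_i,u\rangle\ge\frac{K_i}4\|e_i\|^2-R^2/K_i$. Also $\rho_iR^2/K_i\le144S_i$. Adding (6) and (7) therefore yields

$$\sum_{i\in\mathcal A}\Big[f_i(y_i)-f_i(u)-\langle c_i,e_i\rangle+\frac{\rho_iK_i}4\|e_i\|^2\Big]+\sum_{i\notin\mathcal A}\langle c_i,\bar z-u\rangle\le20B+144S.\tag{8}$$

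**Part III (a common output).** For an active term, convexity and Young's inequality give

$$f_i(\bar z)\le f_i(y_i)-\langle c_i,e_i\rangle+\frac{\rho_iK_i}4\|e_i\|^2+\frac{\|g_i(\bar z)-c_i\|^2}{\rho_iK_i}.$$

Choose $\gamma_i\in\partial f_i(u)$ such that $\langle\sum_i\gamma_i,x-u\rangle\ge0$ on $X$. Set $D_i(x)=f_i(x)-f_i(u)-\langle\gamma_i,x-u\rangle$. Then $D_i\ge0$ and $\sum_iD_i(x)\le\operatorname{gap}(x)$ on $X$.

Lemma 1 with $s=R/N_i$ shows that $(S_iN_i^2/R^2,\ S_i)$ is admissible. Apply (4) to $g_i(\bar z)-\gamma_i$ and to $c_i-\gamma_i$. By the choice of $\rho_i$,

$$\frac{\|g_i(\bar z)-c_i\|^2}{\rho_iK_i}\le\frac{D_i(\bar z)+D_i(x^\circ)+S_i}9.$$

For an inactive term, $N_i<1$ implies $R\omega_i(R)\le S_i$. Hence

$$f_i(\bar z)-f_i(u)\le\langle c_i,\bar z-u\rangle+S_i.\tag{9}$$

Together with (8), these bounds give

$$\operatorname{gap}(\bar z)\le\tfrac19\big(\operatorname{gap}(\bar z)+\operatorname{gap}(x^\circ)\big)+20B+145S.$$

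Rearranging proves the first claim. If no term is active, (7) and (9) give the second. $\square$

#### A.3.3 Proof of Lemma 6

We place smoothed versions of Nemirovski's function [1, 2] in orthogonal subspaces, and choose their directions at random as in [7]. Terms with $r_i=0$ are set to zero.

**Part I (construction).** Fix a term and drop its index. Put

$$K=\lceil2N\rceil\le3N,\qquad\tau=\frac r{4K^{3/2}},\qquad\theta=\frac\tau8.$$

Let $e_1,\dots,e_K$ be independent uniform unit vectors, each in its own group of $D$ coordinates. Different terms use disjoint groups and independent vectors. For $1\le k\le K$, define

$$\phi_k(x)=\max\Big\{-\frac r{\sqrt K},\ \max_{l\le k}\big(\langle e_l,x\rangle-l\tau\big)\Big\},\qquad\tilde\phi_k(x)=\min_y\Big\{\phi_k(y)+\frac{\|y-x\|^2}{2\theta}\Big\}.$$

The function $\phi_k$ is convex and $1$-Lipschitz. Therefore the minimizing $y$ lies within distance $\theta$ of $x$, and $\phi_k-\theta/2\le\tilde\phi_k\le\phi_k$. The gradient of $\tilde\phi_k$ has norm at most $1$ and is $1/\theta$-Lipschitz.

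Set $f=\frac12\omega(2\theta)\tilde\phi_K$. At distance $s$, its gradients differ by at most $\omega(2\theta)\min\{1,s/(2\theta)\}\le\omega(s)$. Its global minimum is $-\frac12\omega(2\theta)r/\sqrt K$, attained at $-(r/\sqrt K)\sum_le_l$. The sum of these minimizers over all terms lies in $X$ and minimizes every term.

**Part II (hidden directions).** Suppose $|\langle e_l,x\rangle|\le\tau/4$ for all $l\ge k$. On the ball of radius $2\theta$ around $x$, the $k$-th affine function dominates all later ones. Thus $\tilde\phi_K=\tilde\phi_k$ near $x$.

Consider an idealized run in which the $k$-th query to each term is answered using $\tilde\phi_{\min\{k,K\}}$ in place of $\tilde\phi_K$. The first $l$ query points of that term are chosen without using $e_l$. So is the output, if the term receives fewer than $l$ queries. By Chebyshev's inequality, each of these points violates $|\langle e_l,x\rangle|\le\tau/4$ with probability at most $16R^2/(D\tau^2)$.

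The number of such conditions is bounded independently of $D$. For large $D$, all hold with probability at least $3/4$. On this event, induction shows that the real and idealized runs coincide.

**Part III (error).** On the same event, any term with $n_i<K_i$ has $|\langle e_K,\hat x\rangle|\le\tau/4$ at the output $\hat x$. Its excess value is at least

$$\frac{\omega(2\theta)}2\Big(\frac r{\sqrt K}-K\tau-\frac\tau4-\frac\theta2\Big)\ge\frac r{4\sqrt K}\,\omega\Big(\frac r{16K^{3/2}}\Big)\ge\frac{b_i}{576}.$$

All other excess values are nonnegative. Markov's inequality and the budget constraint give $\sum_ib_i\Pr(n_i\ge K_i)\le\frac12\sum_ib_i$. The expected gap over the random instance is therefore at least $(\frac34-\frac12)\sum_ib_i/576$. Some fixed instance attains this bound. $\square$

#### A.3.4 Proof of Lemma 7

Order the terms so that $N_1\le\dots\le N_m$. Write $S=S(N)$, and fix an integer $J$ with $2^J\ge3072N_m$.

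**Part I (stages).** Partition $[0,1)$ into consecutive intervals $I_1,\dots,I_m$ of lengths $S_i/S$. For $1\le j\le J$ and $\alpha=(i,j)$, let

$$p_\alpha=\big|I_i\cap[1-2^{1-j},\,1-2^{-j})\big|.$$

If $p_\alpha>0$, call $\alpha$ a *piece* of term $i$ in *stage* $j$, and define

$$N_\alpha=N_i,\qquad q_\alpha=2^jp_\alpha,\qquad\Delta_\alpha=\frac{p_\alpha}{2N_i},\qquad\eta_\alpha=\frac{2^{-j}}{256N_i}.$$

The weights $q_\alpha$ sum to $1$ in each stage, and $q_\alpha\eta_\alpha=\Delta_\alpha/128$. If $\alpha'$ is in stage $l<j$, the ordering of the terms gives

$$\eta_{\alpha'}\ge2^{j-l}\eta_\alpha.\tag{10}$$

**Part II (the adversary).** The adversary fills a separate copy of $[0,1]$ from left to right. Whenever term $i$ is queried, it appends one interval of length $\Delta_\alpha$ for each piece $\alpha$ of that term. The midpoint of this interval is a *cut* of $\alpha$, and its two halves are *cells*. Each new cell $C$ receives a unit vector $e_C$ orthogonal to all earlier cell vectors and all queries so far, including the current one.

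By the budget constraint, the appended intervals have total length at most $\sum_in_iS_i/(2SN_i)\le1/2$. When the algorithm outputs $\hat x$, the rest of $[0,1]$ becomes a final cell, whose vector is also orthogonal to $\hat x$. The number of queries is bounded in advance, so a finite dimension suffices.

Define the contraction $U:\mathbb R^d\to L^2[0,1]$ by

$$Ux=\sum_C\langle e_C,x\rangle\,\mathbf 1_C/\sqrt{|C|}.$$

Let $\Gamma_\alpha$ be the set of cuts of $\alpha$. These cuts divide $[0,1]$ into segments. Let $V_\alpha$ be the space of functions that vanish on the first segment and are constant on each other segment. Let $P_\alpha$ be the orthogonal projection onto $V_\alpha^\perp$. With the Huber function $\chi(s)=s^2/2$ for $s\le1$ and $\chi(s)=s-1/2$ for $s\ge1$, set

$$d_\alpha(x)=\|P_\alpha(Ux-R\mathbf 1)\|,\qquad f_i(x)=\frac S2\sum_{\alpha\text{ piece of }i}p_\alpha\,\chi\Big(\frac{N_id_\alpha(x)}R\Big).$$

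Each $f_i$ is convex and differentiable. The gradient of $\chi(\|\cdot\|)$ is the projection onto the unit ball. Hence, at distance $s$, the gradients of $f_i$ differ by at most

$$\frac{S_i}2\min\Big\{\frac{2N_i}R,\frac{N_i^2s}{R^2}\Big\}\le\omega_i(R/N_i)\min\{1,N_is/R\}\le\omega_i(s).$$

The point $R\sum_C\sqrt{|C|}\,e_C$ lies in $X$ and makes every $f_i$ vanish. Thus $\min_XF=0$.

The adversary can answer each query when it is made. At a query $(i,x)$, the function $Ux-R\mathbf 1$ equals $-R$ on all cells created then or later. For every piece $\alpha$ of $i$, the residual $P_\alpha(Ux-R\mathbf 1)$ therefore vanishes beyond the new cut of $\alpha$. Before that cut, it is determined by existing cells. So neither $f_i(x)$ nor $\nabla f_i(x)$ depends on future choices. In particular, every partial transcript extends to a valid instance, which justifies using the budget constraint during the construction.

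**Part III (overlap of cuts).** For a cut $b$ of piece $\alpha$, write $q_b=q_\alpha$, $\eta_b=\eta_\alpha$ and $\Delta_b=\Delta_\alpha$. Call $(b-\eta_b,b+\eta_b)$ its *window*. Define

$$W_j(t)=\sum_{\alpha\text{ in stage }j}q_\alpha\mathbf 1\{\operatorname{dist}(t,\Gamma_\alpha)<\eta_\alpha\},\qquad Q_j=W_1\cdots W_j,\qquad Q_0=1,$$

where the distance to an empty set is infinite. We claim that

$$\|Q_j\|_{L^2}\le4^{-j}.\tag{11}$$

Fix a cut $a$ of stage $l$, and consider the cuts $b$ of stage $l+1$ whose windows meet that of $a$. By (10), they satisfy $|a-b|\le2\eta_a$. One half of the interval appended for $b$ lies between $a$ and $b$, and these halves have disjoint interiors. Thus $\sum_b\Delta_b/2\le4\eta_a$, which gives

$$\sum_bq_b\eta_b\le\eta_a/16.$$

For the cuts of stage $1$, we also have $\sum_bq_b\eta_b\le1/256$.

Bound each $W_l$ by the $q$-weighted sum of the indicators of its windows, and expand the product. Only sequences $b_1,\dots,b_j$ whose consecutive windows intersect contribute. Summing first over $b_j$, then over $b_{j-1}$, and so on, we get for $j\ge1$

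$$\int_0^1Q_j\le\sum_{b_1,\dots,b_j}2\eta_{b_j}\prod_{l=1}^jq_{b_l}\le\frac{2\cdot16^{1-j}}{256}\le16^{-j}.$$

Since $0\le Q_j\le1$, this proves (11).

**Part IV (test functions).** Define the Lipschitz functions

$$\beta_\alpha(t)=\Big(1-\frac{\operatorname{dist}(t,\Gamma_\alpha)}{\eta_\alpha}\Big)_+,\qquad\bar\beta_j=\sum_{\alpha\text{ in stage }j}q_\alpha\beta_\alpha,$$

$$\psi_0(t)=\min\{1,2-2t\},\qquad\psi_j=\psi_{j-1}\bar\beta_j,\qquad\varphi_\alpha=q_\alpha\psi_{j-1}(1-\beta_\alpha)\quad(\alpha\text{ in stage }j).$$

Then $\sum_\alpha\varphi_\alpha=\psi_0-\psi_J$. Each $\varphi_\alpha$ vanishes on $\Gamma_\alpha$ and at $1$, so $\varphi_\alpha'\perp V_\alpha$.

Let $\alpha$ be in stage $j$. For $l<j$ we have $\bar\beta_l\le W_l$, and (10) gives $|\bar\beta_l'|\le2^{l-j}W_l/\eta_\alpha$ almost everywhere. By the product rule,

$$|\varphi_\alpha'|\le q_\alpha(2+2/\eta_\alpha)Q_{j-1}\le3q_\alpha Q_{j-1}/\eta_\alpha.$$

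Likewise, $|\bar\beta_l'|\le256\cdot2^lN_mW_l$ gives $|\psi_J'|\le768\cdot2^JN_mQ_J$. Using (11) and the choice of $J$,

$$\|\varphi_\alpha'\|\le3072\,p_\alpha N_\alpha,\qquad\|\psi_J'\|\le\tfrac14.$$

**Part V (error).** Put $\xi=U\hat x-R\mathbf 1$. Then $\|\xi\|\le2R$, and $\xi=-R$ on $[1/2,1]$. Hence $\langle\psi_0',\xi\rangle=R$, and

$$\frac R2\le\langle\psi_0'-\psi_J',\xi\rangle=\sum_\alpha\langle\varphi_\alpha',P_\alpha\xi\rangle\le3072\sum_\alpha p_\alpha N_\alpha d_\alpha(\hat x).$$

Finally, $\sum_\alpha p_\alpha\le1$, and $\chi$ is convex and nondecreasing with $\chi(0)=0$. Jensen's inequality gives

$$\operatorname{gap}(\hat x)=F(\hat x)\ge\frac S2\,\chi\Big(\frac1{6144}\Big)=\frac S{4\cdot6144^2}.\qquad\square$$
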